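\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Geo}{Geo}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Finite Termination for LA-ReduNet via an Inverse-Trace Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
LA-ReduNet is a recent white-box neural network whose layers rotate features on the unit sphere to increase an adaptive maximal coding rate reduction (MCR$^2$) objective. Huang, Yan, Dai and Tang proved that, under threshold and step-size conditions, its construction stops within an explicit number of layers. However, the objective contains implicitly defined parameters, and their proof controls these through an eigenvalue bound, three successive Lipschitz estimates and an integration along geodesics. We give a short, self-contained proof that avoids this chain. A scalar inequality shows that every $n\times n$ inverse matrix in the argument has trace at most $2n$. We then expand the objective and the equation defining the parameter, and subtract the two expansions so that the linear term in the parameter cancels. The theorem follows with its original hypotheses and iteration bound, and also with smaller constants.
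\end{abstract}
\end{frontmatter}

\section{Introduction}
One way to make a neural network interpretable is to derive each layer from a step of an optimization algorithm. ReduNet, due to Chan et al.\ \cite{redunet}, is obtained in this way from the maximal coding rate reduction (MCR$^2$) principle \cite{mcr2}. For such a network, a bound on the number of iterations is also a bound on the depth.

Two lines of later work are relevant here. The first studies a Frobenius-regularized MCR$^2$ objective, including its global landscape \cite{global} and the local linear convergence of first-order methods \cite{local}. The second modifies the network. AR-ReduNet \cite{ar} puts into each coding rate a parameter $\alpha$, defined by a determinant equation and recomputed at every layer. LA-ReduNet \cite{la} combines this objective with normalized and truncated steps on the sphere. The results of the first line do not cover LA-ReduNet, whose update direction ignores the dependence of $\alpha$ on the features and so need not be the gradient of its objective.

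Huang et al.\ \cite[Theorem 1]{la} nevertheless proved that LA-ReduNet terminates, and theirs is the only earlier proof known to us. It first bounds the eigenvalues of the regularized covariance matrices. It then proves Lipschitz continuity of $\alpha$, of the inverse matrices, and of the projected update mapping, and finally integrates the derivative of the objective along a geodesic. Termination, however, requires only a comparison of two consecutive objective values, and we make this comparison directly. Our contributions are the following.
\begin{enumerate}
\item The four supporting lemmas of \cite{la} are replaced by one bound on the trace of an inverse, which is proved by summing a scalar inequality over the eigenvalues.
\item The increment of the objective is obtained from Taylor's formula for $\log\det$ on a line segment. The parameter $\alpha$ is evaluated at two points and is never differentiated. The update direction is evaluated at one point, so its Lipschitz continuity is neither needed nor reproved.
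\item Theorem 1 of \cite{la} is recovered in full. For $m$ samples in $k$ classes and dimension $n$, the same proof divides its threshold constant by $\sqrt{(n+1)/2}$ and its smoothness constant by at least $(m+1)(k+1)/8$.
\end{enumerate}

Several ingredients are borrowed. From \cite{la} we keep the form of the increment inequality, the final counting argument, and two one-line matrix estimates that are credited where they occur. Our cancellation step is the usual Lagrange multiplier device, and it takes the place of the implicit differentiation in \cite{la}. Working with an inequality for function values in place of a Lipschitz gradient follows Boumal, Absil and Cartis \cite{bac}. Bounding the trace of an inverse through known spectral sums and an endpoint of the spectrum is the idea behind the classical quadrature bounds \cite{golub,bfg}.

Section 2 recalls the objective and the update. Section 3 states the increment inequality and proves termination, and Section 4 discusses the result. Two short appendices prove the trace bound and the increment inequality.

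\section{Preliminaries}
We recall the definitions of \cite{ar,la} in a notation that treats the whole sample and its classes alike. Logarithms are natural. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\preceq$ for the semidefinite order on symmetric matrices.

\subsection{Adaptive MCR$^2$ Objective}
Fix $\epsilon>0$, and let $\bm Z=[\bm z_1,\ldots,\bm z_m]\in\mathcal M=(\mathbb S^{n-1})^m$. The column indices are partitioned into $k$ nonempty classes of sizes $m_1,\ldots,m_k$. Let $\bm Z^j$ be the submatrix of class $j$, and put $\bm Z^0=\bm Z$ and $m_0=m$.

To any $\bm Y\in\mathbb R^{n\times p}$ with unit columns we attach
\begin{align}
\bm B=\frac np\bm Y\bm Y^{\rm T},\qquad
\bm A=\alpha\bm I+\bm B,\qquad
\bm Q=\alpha\bm I+\epsilon^{-2}\bm B, \label{eq:ABQ}
\end{align}
where $\alpha\in[0,1]$ is defined by
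\begin{align}
\det\bm A=1. \label{eq:alpha}
\end{align}
As noted in \cite{ar}, there is exactly one such $\alpha$. Indeed, $\tr\bm B=n$ gives $\det\bm B\le1<\det(\bm I+\bm B)$ by the arithmetic--geometric mean (AM--GM) inequality, and the determinant is strictly increasing in $\alpha$. The objective is
\begin{align}
F(\bm Z)=f(\bm Z^0)-\sum_{j=1}^kf(\bm Z^j),\qquad
f(\bm Y)=\frac{p}{2m}\log\det\bm Q. \label{eq:F}
\end{align}
Since $\bm Q$ lies between $\bm A$ and $\epsilon^{-2}\bm A$, both $f(\bm Z^0)$ and $\sum_{j\ge1}f(\bm Z^j)$ lie between $0$ and $-n\log\epsilon$. Hence $F$ is bounded, with $|F|\le n|\log\epsilon|$.

\subsection{Truncated Riemannian Update of LA-ReduNet}
Let $\bm Q_j$ be the matrix $\bm Q$ attached to $\bm Z^j$. For a sample $i$ in class $j$, the update direction and its tangential part are
\begin{align}
\bm g_i=\frac{n}{m\epsilon^2}\bigl(\bm Q_0^{-1}-\bm Q_j^{-1}\bigr)\bm z_i,\qquad
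\bm g_{{\rm T},i}=\bm g_i-(\bm g_i^{\rm T}\bm z_i)\bm z_i. \label{eq:g}
\end{align}
Put $\bm G_{\rm T}(\bm Z)=[\bm g_{{\rm T},1},\ldots,\bm g_{{\rm T},m}]$. Sample $i$ is \emph{active} if $\|\bm g_{{\rm T},i}\|_2>\tau$. One iteration leaves the inactive samples in place and moves all active ones by
\begin{align}
\bm z_i&\leftarrow\frac{1-t_i^2}{1+t_i^2}\,\bm z_i+\frac{2t_i}{1+t_i^2}\,\frac{\bm g_{{\rm T},i}}{\|\bm g_{{\rm T},i}\|_2}, \label{eq:update}\\
t_i&=t_0\left(1+\beta\left(1-\frac{|\bm g_i^{\rm T}\bm z_i|}{\|\bm g_i\|_2}\right)\right)\in[t_0,\,t_0(1+\beta)], \label{eq:t}
\end{align}
where $t_0>0$ and $\beta\ge0$. The iterates are denoted by $\bm Z^{(0)},\bm Z^{(1)},\ldots$, and the scheme \emph{terminates} at the first $\ell$ for which $\bm Z^{(\ell)}$ has no active sample.

A matrix $\bm\xi=[\bm\xi_1,\ldots,\bm\xi_m]$ is \emph{tangent} at $\bm Z$ if $\bm\xi_i\perp\bm z_i$ for all $i$. With $\theta_i=\|\bm\xi_i\|_2$, let $\Geo(\bm Z,\bm\xi)$ have columns $\cos\theta_i\,\bm z_i+\sin\theta_i\,\bm\xi_i/\theta_i$, read as $\bm z_i$ when $\theta_i=0$. By the half-angle formulas, one iteration maps $\bm Z$ to $\Geo(\bm Z,\bm\xi)$, where
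\begin{align}
\bm\xi_i=2\arctan(t_i)\,\frac{\bm g_{{\rm T},i}}{\|\bm g_{{\rm T},i}\|_2}\ \text{ if $i$ is active},\qquad
\bm\xi_i=\bm0\ \text{ otherwise}. \label{eq:xi}
\end{align}

\section{Increment Analysis and Finite Termination of LA-ReduNet}
We first state a bound on the change of the objective in one step, and then deduce the termination theorem. The constants of \cite{la} are
\begin{align*}
C_\alpha&=\frac{2n\sqrt{n+1}}{\sqrt m},\qquad
L_{\rm s}=(m+1)(k+1)L_{\rm E}+\frac{2n(n+1)}{\epsilon^2}\left(1+\frac2{\sqrt m}\right),\\
L_{\rm E}&=\frac{n(n+1)}{m\epsilon^2}\left[1+(n+1)\left(\pi\sqrt n+\frac{2n}{\epsilon^2}\right)\right].
\end{align*}
Our argument produces
\begin{align*}
C_0=\frac{2n\sqrt2}{\sqrt m},\qquad L_0=\frac{16n^2(n+1)^2}{m\epsilon^4}.
\end{align*}
Keeping only the last term of $L_{\rm E}$ gives $L_{\rm E}\ge L_0/8$, and so
\begin{align}
C_\alpha\ge C_0,\qquad L_{\rm s}\ge\frac{(m+1)(k+1)}{8}L_0. \label{eq:compare}
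\end{align}

\begin{proposition}\label{pro:1}
Let $0<\epsilon\le1$. For every $\bm Z\in\mathcal M$ and every $\bm\xi$ tangent at $\bm Z$,
\begin{align}
\bigl|F(\Geo(\bm Z,\bm\xi))-F(\bm Z)-\langle\bm G_{\rm T}(\bm Z),\bm\xi\rangle_F\bigr|
\le C_0\|\bm\xi\|_F+\frac{L_0}{2}\|\bm\xi\|_F^2. \label{eq:increment}
\end{align}
\end{proposition}

The proof is in \ref{app:prop}, and its one supporting lemma is in \ref{app:trace}. We now obtain Theorem 1 of \cite{la}.

\begin{theorem}\label{thm:1}
Let $\epsilon>0$, $t_0>0$, $\beta\ge0$ and $\tau>C_\alpha$ satisfy
\begin{align}
\arctan\bigl(t_0(1+\beta)\bigr)<\frac{\tau-C_\alpha}{L_{\rm s}}, \label{eq:step}
\end{align}
and let $F_{\max}$ be any finite upper bound for $F$ on $\mathcal M$. Then
\begin{align*}
\delta_\tau=2\arctan(t_0)\bigl[\tau-C_\alpha-L_{\rm s}\arctan\bigl(t_0(1+\beta)\bigr)\bigr]
\end{align*}
is positive, and from every $\bm Z^{(0)}\in\mathcal M$ the scheme \eqref{eq:update} terminates by iteration
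\begin{align*}
T_{\max}=\left\lceil\frac{F_{\max}-F(\bm Z^{(0)})}{\delta_\tau}\right\rceil.
\end{align*}
The same holds with $(C_\alpha,L_{\rm s})$ replaced throughout by $(C_0,L_0)$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:step} gives $\delta_\tau>0$. In two cases no sample is active, so the scheme terminates at iteration $0$. If $k=1$, then $\bm g_i=\bm0$. If $\epsilon>1$, then Lemma \ref{lem:1} applies to $\bm X=\epsilon^2\bm Q\succeq\bm A$ and gives $\|\bm g_i\|_2\le\frac nm(\sqrt{2m}+\sqrt{2m_j})\le C_0<\tau$.

Now let $\epsilon\le1$ and $m\ge k\ge2$, so that $L_{\rm s}\ge L_0$ by \eqref{eq:compare}. Suppose that the set $\mathcal I_\ell$ of active samples of $\bm Z^{(\ell)}$ is nonempty. Apply Proposition \ref{pro:1} to the step \eqref{eq:xi}, for which $\theta_i=2\arctan(t_i)$ on $\mathcal I_\ell$. Since $\|\bm\xi\|_F\le\sum_i\theta_i$,
\begin{align*}
F(\bm Z^{(\ell+1)})-F(\bm Z^{(\ell)})
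\ge\sum_{i\in\mathcal I_\ell}\theta_i\left(\|\bm g_{{\rm T},i}\|_2-C_\alpha-\frac{L_{\rm s}}2\theta_i\right)
>|\mathcal I_\ell|\,\delta_\tau\ge\delta_\tau,
\end{align*}
where the strict inequality uses $\|\bm g_{{\rm T},i}\|_2>\tau$ and \eqref{eq:t}. If $T\ge1$ and $\mathcal I_0,\ldots,\mathcal I_{T-1}$ are all nonempty, summing gives $T\delta_\tau<F_{\max}-F(\bm Z^{(0)})$, and hence $T<T_{\max}$. This is the required bound. Only $C_\alpha\ge C_0$ and $L_{\rm s}\ge L_0$ were used about the constants, which proves the last assertion.
\end{proof}

\section{Conclusions and Discussions}
Finite termination of LA-ReduNet follows from one trace bound and the subtraction of two Taylor expansions. The argument also gives a two-sided form of the increment inequality of \cite{la}, with smaller constants whenever $k\ge2$.

As in \cite{la}, the conditions are worst-case sufficient conditions, and they do not cover the very small thresholds used in practice. They do allow active samples. For example, take $n=m=k=2$ and $\bm z_{1,2}=(\sqrt{1-\epsilon^2},\pm\epsilon)^{\rm T}$. The class terms in \eqref{eq:g} are radial, and
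\begin{align*}
\|\bm g_{{\rm T},i}\|_2=\frac{\sqrt{1-\epsilon^2}}{\epsilon}\left|\frac1{\alpha+2}-\frac1{\alpha+2\epsilon^{-2}-2}\right|
\end{align*}
tends to infinity as $\epsilon\to0$, while $C_\alpha$ stays fixed. We do not address termination for thresholds $\tau\le C_0$.

\appendix
\section*{Appendices}
In both appendices, $\bm Y\in\mathbb R^{n\times p}$ has unit columns, and $\alpha$, $\bm A$, $\bm B$ and $\bm Q$ are attached to it by \eqref{eq:ABQ} and \eqref{eq:alpha}.

\section{Uniform Bound on the Trace of the Inverse}\label{app:trace}

\begin{lemma}\label{lem:1}
Every symmetric matrix $\bm X\succeq\bm A$ satisfies
\begin{align*}
\tr\bm X^{-1}\le2n,\qquad \|\bm X^{-1}\bm Y\|_F\le\sqrt{2p}.
\end{align*}
\end{lemma}

\begin{proof}
The eigenvalues $\lambda_1,\ldots,\lambda_n$ of $\bm A$ are positive and at least $\alpha$. Their product is $1$ and their sum is $n(1+\alpha)$. For $x>0$, let
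\begin{align*}
\psi(x)=x-1-(1+\alpha)\log x+\alpha\left(1-\frac1x\right),\qquad
\psi'(x)=\frac{(x-1)(x-\alpha)}{x^2}.
\end{align*}
The sign of $\psi'$ shows that $\psi(x)\ge\psi(1)=0$ for $x\ge\alpha$. Therefore
\begin{align*}
0\le\sum_{i=1}^n\psi(\lambda_i)=\alpha\bigl(2n-\tr\bm A^{-1}\bigr).
\end{align*}
This gives $\tr\bm A^{-1}\le2n$ if $\alpha>0$. If $\alpha=0$, equality holds in the AM--GM inequality, so $\bm A=\bm I$. In both cases $\tr\bm X^{-1}\le\tr\bm A^{-1}\le2n$. Finally, as in \cite[Appendix B]{la}, the relation $\bm B\preceq\bm X$ gives
\[
\|\bm X^{-1}\bm Y\|_F^2=\frac pn\tr(\bm X^{-1}\bm B\bm X^{-1})\le\frac pn\tr\bm X^{-1}\le2p. \qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{pro:1}}\label{app:prop}
We estimate one term of \eqref{eq:F} and then add. Let $\bm\eta$ be tangent at $\bm Y$, and put $\theta_i=\|\bm\eta_i\|_2$ and $h=\|\bm\eta\|_F$. A superscript $+$ marks the quantities attached to $\bm Y^+=\Geo(\bm Y,\bm\eta)$. With $a=\alpha^+-\alpha$ and $\bm D=\bm B^+-\bm B$, we have
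\begin{align}
\bm A^+-\bm A=a\bm I+\bm D,\qquad \bm Q^+-\bm Q=a\bm I+\epsilon^{-2}\bm D. \label{eq:diff}
\end{align}

\emph{Size of the differences.}
The symmetric matrix $\bm y_i^+(\bm y_i^+)^{\rm T}-\bm y_i\bm y_i^{\rm T}$ has rank at most two, trace zero and squared Frobenius norm $2\sin^2\theta_i$, so its spectral norm is $|\sin\theta_i|$. Thus $\|\bm D\|_2\le\frac np\sum_i\theta_i\le nh/\sqrt p$. Also $|a|\le\|\bm D\|_2$, since otherwise $\bm A^+-\bm A$ would be positive or negative definite, contradicting $\det\bm A^+=\det\bm A$. Hence both differences in \eqref{eq:diff} have spectral norm at most $2nh/(\epsilon^2\sqrt p)$.

\emph{Two expansions.}
Taylor's formula for $\log\det$ on the segments $[\bm Q,\bm Q^+]$ and $[\bm A,\bm A^+]$, together with \eqref{eq:alpha}, gives
\begin{align}
\log\det\bm Q^+-\log\det\bm Q&=a\tr\bm Q^{-1}+\epsilon^{-2}\tr(\bm Q^{-1}\bm D)-r_Q, \label{eq:TQ}\\
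0&=a\tr\bm A^{-1}+\tr(\bm A^{-1}\bm D)-r_A. \label{eq:TA}
\end{align}
Each remainder equals $\frac12\tr(\bm S^{-1}\bm\Delta\bm S^{-1}\bm\Delta)$, where $\bm\Delta$ is the corresponding difference in \eqref{eq:diff} and $\bm S$ is a point of the segment. Since $\epsilon\le1$, Lemma \ref{lem:1} applies at all four endpoints. The trace of the inverse is convex on positive definite matrices, its second derivative being $2\tr(\bm S^{-1}\bm\Delta\bm S^{-1}\bm\Delta\bm S^{-1})\ge0$. Therefore $\|\bm S^{-1}\|_2\le\tr\bm S^{-1}\le2n$, and each $r\in\{r_Q,r_A\}$ satisfies
\begin{align}
0\le r\le\frac12\,\|\bm S^{-1}\|_2\,\|\bm\Delta\|_2^2\,\tr\bm S^{-1}\le\frac{8n^4h^2}{p\,\epsilon^4}. \label{eq:r}
\end{align}

\emph{Cancellation.}
Let $\rho=\tr\bm Q^{-1}/\tr\bm A^{-1}$. As in \cite[Appendix E]{la}, $\bm Q\succeq\bm A$ gives $0<\rho\le1$. Subtracting $\rho$ times \eqref{eq:TA} from \eqref{eq:TQ} cancels the terms containing $a$ and leaves
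\begin{align}
\frac{2m}{p}\bigl(f(\bm Y^+)-f(\bm Y)\bigr)=\tr(\bm M\bm D)+\rho\,r_A-r_Q, \label{eq:cancel}
\end{align}
where $\bm M=\epsilon^{-2}\bm Q^{-1}-\rho\bm A^{-1}$. Both $\epsilon^{-2}\bm Q^{-1}$ and $\rho\bm A^{-1}$ lie between $\bm0$ and $2n\epsilon^{-2}\bm I$, so $\|\bm M\|_2\le2n\epsilon^{-2}$.

The $i$-th column $\bm y_i(s)$ of $\Geo(\bm Y,s\bm\eta)$ satisfies $\|\bm y_i'\|_2=\theta_i$ and $\bm y_i''=-\theta_i^2\bm y_i$. Hence $\phi_i(s)=\bm y_i(s)^{\rm T}\bm M\bm y_i(s)$ has $\phi_i'(0)=2\bm\eta_i^{\rm T}\bm M\bm y_i$ and $|\phi_i''|\le4\|\bm M\|_2\theta_i^2$. It follows that
\begin{align}
\frac pn\tr(\bm M\bm D)=\sum_{i=1}^p\bigl(\phi_i(1)-\phi_i(0)\bigr)=2\langle\bm M\bm Y,\bm\eta\rangle_F+e,\qquad |e|\le\frac{4nh^2}{\epsilon^2}. \label{eq:quad}
\end{align}
Substituting \eqref{eq:quad} into \eqref{eq:cancel}, we obtain
\begin{align}
&\left|f(\bm Y^+)-f(\bm Y)-\frac{n}{m\epsilon^2}\langle\bm Q^{-1}\bm Y,\bm\eta\rangle_F\right| \notag\\
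&\qquad\le\frac nm\|\bm A^{-1}\bm Y\|_F\,h+\frac{n}{2m}|e|+\frac{p}{2m}|\rho\,r_A-r_Q| \notag\\
&\qquad\le\frac{n\sqrt{2p}}{m}\,h+\left(\frac{2n^2}{m\epsilon^2}+\frac{4n^4}{m\epsilon^4}\right)h^2 \label{eq:block0}\\
&\qquad\le\frac{n\sqrt{2p}}{m}\,h+\frac{L_0}{4}h^2. \label{eq:block}
\end{align}
Step \eqref{eq:block0} uses Lemma \ref{lem:1}, the bounds \eqref{eq:r} and \eqref{eq:quad}, and $|\rho\,r_A-r_Q|\le\max\{r_A,r_Q\}$.

\emph{Summation.}
Apply \eqref{eq:block} to $(\bm Y,\bm\eta)=(\bm Z^j,\bm\xi^j)$ for $j=0,\ldots,k$, where $\bm\xi^j$ consists of the corresponding columns of $\bm\xi$. With the signs in \eqref{eq:F}, the inner-product terms add up to $\sum_i\bm g_i^{\rm T}\bm\xi_i$ by \eqref{eq:g}. This equals $\langle\bm G_{\rm T}(\bm Z),\bm\xi\rangle_F$ because $\bm\xi_i\perp\bm z_i$. Since the classes partition the columns,
\begin{align*}
\sum_{j=0}^k\|\bm\xi^j\|_F^2=2\|\bm\xi\|_F^2,\qquad
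\sum_{j=0}^k\sqrt{m_j}\,\|\bm\xi^j\|_F\le2\sqrt m\,\|\bm\xi\|_F,
\end{align*}
the latter by the Cauchy--Schwarz inequality. The errors therefore add up to at most $C_0\|\bm\xi\|_F+\frac{L_0}2\|\bm\xi\|_F^2$, which is \eqref{eq:increment}. \qed

\begin{thebibliography}{9}

\bibitem{redunet}
K.~H.~R. Chan, Y.~Yu, C.~You, H.~Qi, J.~Wright, Y.~Ma, ReduNet: A white-box deep network from the principle of maximizing rate reduction, Journal of Machine Learning Research 23 (2022). arXiv:2105.10446.

\bibitem{mcr2}
Y.~Yu, K.~H.~R. Chan, C.~You, C.~Song, Y.~Ma, Learning diverse and discriminative representations via the principle of maximal coding rate reduction, Advances in Neural Information Processing Systems 33 (2020).

\bibitem{global}
P.~Wang et al., A global geometric analysis of maximal coding rate reduction, arXiv:2406.01909 (2024).

\bibitem{local}
P.~Wang, P.~Chen, H.~Liu, R.~Jiang, A local geometric analysis of maximal coding rate reduction via error bounds, arXiv:2610.05072 (2026).

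\bibitem{ar}
Z.~Huang, Q.~Yan, B.~Dai, X.~Tang, A simple but accurate approximation for multivariate Gaussian rate-distortion function and its application in maximal coding rate reduction, arXiv:2506.18613 (2025).

\bibitem{la}
Z.~Huang, Q.~Yan, B.~Dai, X.~Tang, Lightweight adaptive ReduNet via hyperspherical manifold learning, arXiv:2608.20668 (2026).

\bibitem{bac}
N.~Boumal, P.-A. Absil, C.~Cartis, Global rates of convergence for nonconvex optimization on manifolds, IMA Journal of Numerical Analysis 39 (2019) 1--33. arXiv:1605.08101.

\bibitem{golub}
G.~H. Golub, Bounds for matrix moments, Rocky Mountain Journal of Mathematics 4~(2) (1974).

\bibitem{bfg}
Z.~Bai, M.~Fahey, G.~Golub, Some large-scale matrix computation problems, Journal of Computational and Applied Mathematics 74 (1996) 71--89.

\end{thebibliography}

\end{document}
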